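\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\VC}{\mathrm{VCdim}}
\newcommand{\mmc}{m^{\mathrm{mc}}}
\newcommand{\mest}{m^{\mathrm{est}}}

\title{Optimal Sample Complexity of Multicalibration\\ Uniform Convergence for Every Predictor Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration asks that a predictor be calibrated on many subpopulations at once, and in practice it can be checked only on a sample. We determine, up to universal constant factors, how large the sample must be for all empirical calibration errors to be close to the true ones. The answer holds for \emph{every} predictor class and \emph{every} collection of subpopulations, finite or not. It is governed by one combinatorial quantity, which we call the critical size, and no estimator beats the empirical one by more than a constant factor. Evaluating the critical size gives worst-case bounds that are tight in all parameters. These (1) improve the graph-dimension bound of Shabat, Cohen and Mansour from $\psi^{-2}$ to the optimal $\psi^{-1}\log(1/\psi)$, where $\psi$ is the smallest prediction frequency of interest, (2) supply the lower bounds in terms of the predictor class that they left open, and (3) settle their question about infinitely many subpopulations.
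\end{abstract}

\section{Introduction}

Risk scores help to decide who receives credit, treatment or release, and a score ought to mean the same thing for every group of people to which it is applied. \emph{Multicalibration} \cite{HKRR} makes this demand precise. Take any subpopulation of probability at least $\gamma$ from a given collection $\Gamma$, and any value that the predictor assigns to at least a $\psi$ fraction of it. The average outcome of the people who receive that value should be close to the value itself.

A learner or a regulator sees only a sample, and the predictor may have been chosen by looking at that same sample. This calls for \emph{uniform convergence}: with probability $1-\delta$, every empirical calibration error of every predictor in a class $\HH$ should be within $\epsilon$ of the truth. Shabat, Cohen and Mansour \cite{SCM} introduced this question. For a class of graph dimension $d$ with values in a finite set $\Y$, they proved the upper bound
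\begin{equation}\label{eq:old}
O\left(\frac{d+\log(|\Gamma||\Y|/\delta)}{\epsilon^2\gamma\psi^2}\right),
\end{equation}
and they gave a single predictor that requires $\Omega(\log(1/\delta)/(\epsilon^2\gamma\psi))$ examples. They asked how the sample complexity really depends on the class, and what happens when $\Gamma$ is infinite.

Our main result answers both questions, for each $\HH$ and $\Gamma$ separately. Consider a finite population in which every person's outcome is a fair coin. Count the distinct sets of people on which calibration has to be checked and in which, by chance, all outcomes agree. Let $K$ be the size of the largest population for which the expected count is at least one. We prove that the sample complexity is
\[
\Theta\left(\frac{K+\log(1/\delta)/p}{\epsilon^2}\right),
\]
where $p=\gamma\psi$ except in degenerate cases, and the hidden constants are universal. The definition of $K$ involves no accuracy, confidence or metric scale. Tight bounds in terms of cardinality, graph dimension and VC dimension follow from it by short counting arguments.

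There are two technical difficulties. For the upper bound, $K$ constrains only those categories that are large enough \emph{in the finite population}, and a category selected by looking at the sample need not have its true proportions there. For the lower bound, $K$ supplies sets that are merely distinct, while a statistical lower bound needs sets that are far apart. We handle the first by a change of measure and the second by randomly reweighting the population.

\medskip
\noindent{\bf Related work:}
The closest work is \cite{SCM}. Rosenberg et al.\ \cite{RBFJ} turned its argument into a general reduction to bounds for empirical risk minimization, which gives \eqref{eq:old} again for VC classes. We know of no earlier lower bound for this problem that grows with the class. \emph{Learning} one multicalibrated predictor is a different task, studied in \cite{HKRR}; for near-optimal rates see Collina et al.\ \cite{CLNR}.

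Several general results bear on the upper bound. Balsubramani et al.\ \cite{BDFM} prove uniform convergence of conditional probabilities over VC classes. Li, Long and Srinivasan \cite{LLS} give relative-error bounds that are optimal for the worst class of each dimension. Inserting their theorem into the argument of \cite{SCM} would already give the upper half of Theorem~\ref{thm:graph}(a) below, so we claim no credit for that half in isolation. Such bounds can be loose for a particular class. Finer ones use Alexander's capacity \cite{GK}, doubling constants and shallow-cell complexity (see \cite{KZ}), or fixed points of local entropy \cite{ZH}. The last of these is nearest to ours in spirit. It concerns classification under bounded noise, and its lower bounds require regularity assumptions on the class. Our characterization requires none.

Like shallow-cell complexity, $K$ counts small traces. The sum that defines it is the first-moment criterion of Erd\H{o}s for two-colouring a hypergraph \cite{Erdos}. Our lower bound uses an idea of Barvinok and Samorodnitsky \cite{BS}, who estimate the size of a set family by its maximum weight under random weights; see also Talagrand \cite{Tal}. Other borrowed ideas are credited where they are used.

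\section{Model and Preliminaries}\label{sec:model}

We use the model of \cite{SCM}. The domain $\X$ is finite or countable, $D$ is a distribution on $\X\times\{0,1\}$, and $P$ is its marginal on $\X$. A predictor class is a set $\HH\subseteq\Y^{\X}$ with $\Y\subseteq[0,1]$, and $\Gamma$ is a collection of subsets of $\X$, called subpopulations. Any of $\HH$, $\Gamma$ and $\Y$ may be infinite. Logarithms are natural unless marked otherwise. The letters $C,c$ denote positive universal constants that may change from line to line. Throughout, $\gamma,\psi\in(0,1/2]$.

\begin{definition}[Cell, interesting pair]
The \emph{cell} of $h\in\HH$, $U\in\Gamma$ and $v\in\Y$ is $A=U\cap h^{-1}(v)$. If $A\neq\emptyset$, we call $(A,U)$ a \emph{pair}. A pair is \emph{interesting} for a finite nonzero measure $\mu$ on $\X$ if
\[
\mu(U)\ge\gamma\,\mu(\X)\qquad\text{and}\qquad\mu(A)\ge\psi\,\mu(U).
\]
\end{definition}

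For $\mu=P$ these are the interesting categories of \cite{SCM}. We assume that at least one pair exists.

\begin{definition}[Calibration error]
Let $A$ be the cell of $(h,U,v)$, and let $\hat D$ be the empirical distribution of $m$ i.i.d.\ examples from $D$. The true and empirical calibration errors are
\[
c(h,U,v)=\E_D[y\mid x\in A]-v,\qquad \hat c(h,U,v)=\E_{\hat D}[y\mid x\in A]-v.
\]
\end{definition}

\begin{definition}[Sample complexity]
Let $\mmc=\mmc_{\HH,\Gamma}(\epsilon,\delta,\gamma,\psi)$ be the least $m_0$ such that, for every $D$ and every $m\ge m_0$, the following holds with probability at least $1-\delta$. Simultaneously for all $(h,U,v)$ whose pair is interesting for $P$, the value $\hat c(h,U,v)$ is defined and is within $\epsilon$ of $c(h,U,v)$.

Let $\mest$ be the least sample size at which some estimator has this guarantee in place of $\hat c$. The estimator may be randomized and is told $P$. Thus $\mest\le\mmc$.
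\end{definition}

We now define our complexity measure. A \emph{population} is a finite multiset of points of $\X$, viewed as an integer-valued measure $R$. Its size is $R(\X)$. The \emph{trace} of a set $A$ on $R$ is $A\cap\supp R$.

\begin{definition}[Critical size]
For a nonempty population $R$, let $\T(R)$ be the set of distinct traces of cells $A$, over all pairs $(A,U)$ that are interesting for $R$. The population is \emph{critical} if
\[
\Sigma(R):=\sum_{T\in\T(R)}2^{-R(T)}\ \ge\ \frac12 .
\]
The \emph{critical size} $K=K_{\gamma,\psi}(\HH,\Gamma)$ is the supremum of the sizes of critical populations.
\end{definition}

A set of $r$ people with fair-coin outcomes is unanimous with probability $2^{1-r}$, so this agrees with the description in the introduction.

The confidence term depends on how light an interesting cell can be. For a pair $(A,U)$, put $\gamma'=\gamma$ if $U\ne\X$ and $\gamma'=1$ otherwise. Put $\psi'=\psi$ if $A\ne U$ and $\psi'=1$ otherwise. Let $p$ be the minimum of $\gamma'\psi'$ over all pairs. Then $p\ge\gamma\psi$, with equality as soon as some predictor is nonconstant on some subpopulation other than $\X$.

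\begin{lemma}\label{lem:p}
If $(A,U)$ is interesting for a distribution $P$, then $P(A)\ge p$. Equality holds for some distribution and some interesting pair. Moreover, $K\ge1/(4p)$.
\end{lemma}

The VC dimension and the graph dimension $d_G$ are recalled in Appendix~\ref{app:tools}.

\section{Our Contributions}

\begin{theorem}[Main theorem]\label{thm:main}
There are universal constants $c,C,\epsilon_0>0$ such that for every predictor class $\HH$, every collection $\Gamma$, and all $\gamma,\psi\in(0,1/2]$, $\epsilon\in(0,\epsilon_0]$ and $\delta\in(0,1/8]$,
\[
c\,\frac{K+\log(1/\delta)/p}{\epsilon^2}\ \le\ \mest\ \le\ \mmc\ \le\ C\,\frac{K+\log(1/\delta)/p}{\epsilon^2}.
\]
The upper bound holds for all $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. If $K=\infty$, no finite sample size suffices.
\end{theorem}

The next two theorems follow by evaluating $K$. In both, the parameters are as in Theorem~\ref{thm:main}, $\X$ is infinite, and $|\Y|\ge2$. Both also hold for $\mest$.

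\begin{theorem}\label{thm:finite}
Let $\ell=\min\{|\Y|,\lfloor1/\psi\rfloor\}$. For all integers $N_1,N_2\ge1$, the largest value of $\mmc$ subject to $|\HH|\le N_1$ and $|\Gamma|\le N_2$ is
\[
\Theta\left(\frac{\log(N_1N_2\ell/\delta)}{\epsilon^2\gamma\psi}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:graph}
Let $\Y$ be finite and let $d,k,N\ge1$ be integers.
\begin{enumerate}
\item[(a)] The largest value of $\mmc$ subject to $d_G(\HH)\le d$ and $|\Gamma|\le N$ is
\[
\Theta\left(\frac{d\log(1/\psi)+\log(N|\Y|/\delta)}{\epsilon^2\gamma\psi}\right).
\]
\item[(b)] The largest value of $\mmc$ subject to $d_G(\HH)\le d$ and $\VC(\Gamma)\le k$ is
\[
\Theta\left(\frac{d\log(1/\psi)+k\log(1/(\gamma\psi))+\log(|\Y|/\delta)}{\epsilon^2\gamma\psi}\right).
\]
\end{enumerate}
\end{theorem}

Compared with \eqref{eq:old}, part (a) replaces a factor $1/\psi$ by $\log(1/\psi)$ in the dimension term and removes it from the other terms. It also shows that every remaining term is needed, including $\log|\Y|$. Part (b) shows that the two dimensions have different prices: only the dimension of $\Gamma$ is multiplied by $\log(1/\gamma)$. Theorem~\ref{thm:finite} confirms the belief, stated in \cite{SCM}, that $\log|\HH|$ cannot be avoided in general. Theorem~\ref{thm:main} says more than these worst-case statements, since its lower bound applies to the class at hand. Taking $\Gamma=\{\X\}$, it also covers ordinary calibration.

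The following sections state the lemmas and explain how they fit together. Complete proofs are in the appendices. We have not tried to optimize constants.

\section{Finite Predictor Classes}\label{sec:finite}

In a population of size $n$, an interesting cell contains at least $\gamma\psi n$ people. A predictor has at most $\ell$ interesting cells in each subpopulation. These two facts bound $K$.

\begin{lemma}\label{lem:finite}
$K\le\log_2(2|\HH||\Gamma|\ell)/(\gamma\psi)$.
\end{lemma}

For the converse, we build populations of size about $t/(\gamma\psi)$ that have about $2^t$ interesting cells of $t$ people each. The cells can come from different predictors, different subpopulations or different values. These three constructions give the three factors $N_1,N_2,\ell$ in Theorem~\ref{thm:finite}.

\section{Predictor Classes with Finite Graph Dimension}\label{sec:graph}

Here we count traces with Sauer's lemma. Subpopulations must be counted on the whole population, whereas predictors need only be counted inside one subpopulation. This is the source of the two different logarithms.

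\begin{lemma}\label{lem:graph}
Suppose that $d_G(\HH)\le d$, and let $e_\Gamma=\min\{\log|\Gamma|,\ \VC(\Gamma)\log(4/(\gamma\psi))\}$. Then
\[
K\le\frac{6}{\gamma\psi}\Bigl(d\log(4/\psi)+e_\Gamma+\log(2|\Y|)\Bigr).
\]
If instead the family of all level sets $h^{-1}(v)$ has VC dimension at most $d$, the bound holds with $|\Y|$ replaced by $1$.
\end{lemma}

Matching critical populations then give Theorem~\ref{thm:graph}.

The graph dimension does not determine the sample complexity of an individual class. Consider two-valued predictors and one subpopulation. The indicators of all subsets of $d$ fixed points have $K=O(d/(\gamma\psi))$ by Lemma~\ref{lem:finite}. The indicators of all $d$-element sets can have $K=\Omega(d\log(1/\psi)/(\gamma\psi))$, as shown in Appendix~\ref{app:graph}. Both classes have graph dimension $d$. The gap can even be infinite. The nondecreasing functions $\mathbb N\to[0,1]$ have infinite graph dimension, but their level sets are intervals, so the second part of Lemma~\ref{lem:graph} applies with $d=2$.

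\section{Arbitrary Predictor Classes}\label{sec:upper}

We turn to the upper bound in Theorem~\ref{thm:main}. We sort the cells by their probability.

\begin{definition}[Layer]
An \emph{$a$-layer} of a distribution $P$ is a finite nonempty set of pairs that are interesting for $P$ and satisfy $a\le P(A)\le2a$. Its VC dimension is that of its cells.
\end{definition}

By Lemma~\ref{lem:p}, $Ka\ge1/8$ whenever an $a$-layer exists. We will show that $Ka$ acts as the dimension of the layer.

A pair that is barely interesting for $P$ may fail to be interesting for a sample. The first lemma creates some slack by changing the distribution and discarding all but a constant fraction of the pairs. Put $L=160000$.

\begin{lemma}[Slack]\label{lem:slack}
Let $\F$ be an $a$-layer of $P$ whose pairs carry nonnegative weights. There are a distribution $Q\ge P/8$ and a subset $\F'\subseteq\F$, carrying at least a $1/L$ fraction of the total weight, such that every $(A,U)\in\F'$ satisfies
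\begin{equation}\label{eq:slack}
Q(U)\ge\tfrac32\gamma,\qquad Q(A)\ge\tfrac32\psi\,Q(U),\qquad a/8\le Q(A)\le La.
\end{equation}
\end{lemma}

For a finite measure $\mu$, write $R\sim\Poi(\mu)$ for the population whose multiplicities $R(x)$ are independent Poisson variables with means $\mu(x)$. Write $\Pr_\mu$ for its law. An event is \emph{increasing} if adding people to the population preserves it. The next lemma shows that the slack survives sampling, even on an increasing event of very small probability.

\begin{lemma}[Typical pairs]\label{lem:typical}
Let $Q$ and $(A,U)$ satisfy \eqref{eq:slack}, let $\tau>0$, and let $R\sim\Poi(\tau Q)$. Call the pair \emph{typical} if $|R(B)-\tau Q(B)|\le\tau Q(B)/5$ for each $B\in\{A,U,\X\}$.
\begin{enumerate}
\item[(a)] If the pair is typical, then it is interesting for $R$, $R(A)\le\frac65L\tau a$, and $R(\X)\ge\frac45\tau$.
\item[(b)] For every increasing event $E$,
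\[
\Pr\nolimits_{\tau Q}[E\text{ holds and the pair is not typical}]\le6e^{-\tau a/480}\,\Pr\nolimits_{2\tau Q}[E].
\]
\end{enumerate}
\end{lemma}

Part (b) doubles the sample size, and the cost of this is controlled by the VC dimension. Let $\Phi_\F(\mu)$ be the expected number of distinct traces of the cells of $\F$ on $R\sim\Poi(\mu)$. For the rest of this section, assume $K<\infty$.

\begin{lemma}\label{lem:vc}
Let $\F$ be an $a$-layer of VC dimension $d$. Then
\begin{enumerate}
\item[(a)] $\Phi_\F(t\mu)\le t^d\,\Phi_\F(\mu)$ for every finite measure $\mu$ and every $t\ge1$;
\item[(b)] $d+1\le CKa$.
\end{enumerate}
\end{lemma}

We now reach the central step. Order the pairs and represent each trace by the first pair that produces it, a device also used by Steinke and Zakynthinou \cite{SZ}. Being a representative is an increasing event. By the last two lemmas, in a sample of size $CK$ the typical representatives account for at least half of the expected number of traces. Such a sample is too large to be critical, so it has few typical representatives.

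\begin{lemma}[Entropy of a layer]\label{lem:entropy}
Let $\F$ be an $a$-layer of $P$.
\begin{enumerate}
\item[(a)] For every $t\ge1$, $\ \log\Phi_\F(tKP)\le CKa\log(et)$.
\item[(b)] Let $j\ge0$. If $M$ cells of $\F$ pairwise satisfy $P(A\triangle A')>2^{-j}a$, then $\log M\le CKa(j+1)$.
\end{enumerate}
\end{lemma}

No factor $\log(1/a)$ appears here, so chaining loses only a constant. For $O\subseteq\{0,1\}$, write $\Delta_O(A)=\hat D(A\times O)-D(A\times O)$.

\begin{lemma}\label{lem:chain}
If $\F$ is an $a$-layer of $P$ and $m\ge K$, then $\E\max_{(A,U)\in\F}|\Delta_O(A)|\le Ca\sqrt{K/m}$.
\end{lemma}

A concentration inequality and a union bound over dyadic values of $a$ finish the proof of the upper bound. The triangle inequality then gives a guarantee for any learning procedure.

\begin{corollary}
Let $\epsilon\le1$, $\delta\le1/2$ and $m\ge C(K+\log(1/\delta)/p)/\epsilon^2$. With probability at least $1-\delta$, every $h\in\HH$ with $|\hat c|\le\alpha$ on all its interesting pairs has $|c|\le\alpha+\epsilon$ on all of them.
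\end{corollary}

\noindent{\bf Intervals of predictions:}
One may group predictions into intervals $I$ of length $\lambda$, use the cells $A=U\cap h^{-1}(I)$, and define the error as $\E[y-h(x)\mid x\in A]$. Our proofs use only the set of pairs and concern the term $\E[y\mid x\in A]$. The other term depends only on $P$, and differs from its empirical version by at most $\lambda$. Hence, with $K$ and $p$ defined from these cells, the lower bound of Theorem~\ref{thm:main} is unchanged and the upper bound holds with error $\epsilon+\lambda$.

\section{Lower Bound}\label{sec:lower}

A critical population of size $n$ has, for some $r$, exponentially many interesting cells of $r$ people each. Its uniform distribution need not be hard, because these cells may be nearly equal. We therefore give the points independent exponential weights. Gaussian noise with an exponentially distributed variance is Laplace noise, and Laplace noise detects the size of any set family, however much its members overlap. The following is a version of the logistic inequality of \cite{BS}.

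\begin{lemma}\label{lem:laplace}
Let $\T$ be a nonempty family of subsets of a finite set, and let the $\xi_x$ be independent with density $e^{-|u|}/2$. Then $\E\max_{T\in\T}\sum_{x\in T}\xi_x\ge\frac12\log|\T|$.
\end{lemma}

So some choice of weights makes the Gaussian maximum large, and this forces many cells to be far apart. Lemma~\ref{lem:slack} keeps them interesting with the same $\gamma$ and $\psi$.

\begin{lemma}[Separation]\label{lem:sep}
There is a universal $r_0$ with the following property. If a critical population has size $n>r_0/p$, then there are a distribution $P^*$, a number $a>0$, and $M\ge16$ pairs $(A_i,U_i)$ interesting for $P^*$, such that
\[
\log M\ge2^{-21}na,\qquad P^*(A_i)\le2La,\qquad P^*(A_i\triangle A_j)\ge2^{-25}a\quad(i\ne j).
\]
\end{lemma}

Now bias the outcomes by $C\epsilon$ on one of these cells. An accurate estimator identifies that cell, while each example carries only $O(\epsilon^2a)$ information about it. Fano's inequality gives $\mest=\Omega(n/\epsilon^2)$. The confidence term comes from distinguishing two coins, as in \cite{SCM}.

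\section{Discussion and Future Work}

The critical size determines the sample complexity of multicalibration uniform convergence up to constants, as the VC dimension does for classification error. It also shows that neither a better estimator nor knowledge of the marginal distribution saves more than a constant factor.

Our constants, including $\epsilon_0$, are far from practical, and better ones would be useful. The bounds hold class by class but are worst-case over distributions. Finally, for intervals of length $\lambda\gg\epsilon$ and an unknown marginal, one must also estimate $\E[h(x)\mid x\in A]$. A characterization of that term will need a scale-sensitive measure of the class.

\appendix

\section{Useful Definitions \& Theorems}\label{app:tools}

A set family \emph{shatters} $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. The \emph{VC dimension} is the largest size of a shattered set. The \emph{graph dimension} $d_G(\HH)$ is the supremum, over $f:\X\to\Y$, of the VC dimension of the sets $\{x:h(x)=f(x)\}$, $h\in\HH$. Taking $f$ constant shows, as in \cite{SCM}, that $\{h^{-1}(v):h\in\HH\}$ has VC dimension at most $d_G(\HH)$ for each $v$.

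\begin{lemma}[Sauer \cite{Sauer}]\label{lem:sauer}
A family of VC dimension at most $d$ has at most $\sum_{i\le d}\binom ni$ traces on a set of at most $n$ points. For every $\theta\in(0,1]$, this is at most $\theta^{-d}(1+\theta)^n\le\theta^{-d}e^{\theta n}$.
\end{lemma}

\begin{lemma}[See \cite{BLM}]\label{lem:subg}
If $\E e^{tZ_i}\le e^{t^2\sigma^2/2}$ for all real $t$ and all $i\le N$, then $\E\max_iZ_i\le\sqrt{2\sigma^2\log N}$.
\end{lemma}

\begin{lemma}\label{lem:max}
Let $\B$ be a finite nonempty family of subsets of $\X$ with $P(B)\le\rho$ for all $B\in\B$. Let $N$ be its number of traces on the $m$ sample points, and let $Z=\max_{B\in\B}|\Delta_O(B)|$.
\begin{enumerate}
\item[(a)] With $H=\log(2\,\E N)$, we have $\E Z\le\sqrt{8\rho H/m}+8H/m$.
\item[(b)] For $t>0$, with probability at least $1-e^{-t}$, $\ Z\le2\,\E Z+\sqrt{2\rho t/m}+4t/(3m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
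Both parts are standard. Every $B\times O$ contains at most $m(\rho+Z)$ examples. Symmetrization, Lemma~\ref{lem:subg}, Cauchy--Schwarz and Jensen give
\[
\E Z\le\frac2m\,\E\sqrt{2m(\rho+Z)\log(2N)}\le\sqrt{8H(\rho+\E Z)/m}.
\]
Solving for $\E Z$ gives (a). Bousquet's inequality \cite{Bou} states that, with probability at least $1-e^{-t}$, $Z\le\E Z+\sqrt{2t(\rho+2\E Z)/m}+t/(3m)$. Since $2\sqrt{t\,\E Z/m}\le\E Z+t/m$, this gives (b).
\end{proof}

\begin{lemma}[Fano; Bretagnolle--Huber; see \cite{Tsy}]\label{lem:fano}
Suppose that a test, given $m$ i.i.d.\ examples from any one of $D_1,\dots,D_M$, names it correctly with probability at least $1-\delta$. Then, for every distribution $D_0$,
\[
(1-\delta)\log M-\log2\le m\max_i\mathrm{KL}(D_i\|D_0).
\]
If $M=2$, then also $\log(1/(4\delta))\le m\,\mathrm{KL}(D_1\|D_2)$.
\end{lemma}

\section{Proofs for Sections \ref{sec:model} and \ref{sec:finite}}\label{app:finite}

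\begin{proof}[Proof of Lemma~\ref{lem:p}]
An interesting pair has $P(U)\ge\gamma'$ and $P(A)\ge\psi'P(U)$, so $P(A)\ge p$. Now take a pair with $\gamma'\psi'=p$. Put masses $\gamma'\psi'$, $\gamma'(1-\psi')$ and $1-\gamma'$ on one point each of $A$, $U\setminus A$ and $\X\setminus U$. If one of these sets is empty, its mass is zero. The pair is then interesting and $P(A)=p$.

With $g'=\lfloor1/\gamma'\rfloor$ and $s'=\lfloor1/\psi'\rfloor$, give the same points multiplicities $1$, $s'-1$ and $(g'-1)s'$. The pair is interesting and its cell contains one person. So this population is critical, and its size is $g's'\ge1/(4p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
For fixed $h$ and $U$ the cells are disjoint, so at most $\ell$ of them are interesting. A critical population of size $n$ therefore satisfies $1/2\le\Sigma(R)\le|\HH||\Gamma|\ell\,2^{-\gamma\psi n}$.
\end{proof}

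The constructions here and in Appendix~\ref{app:graph} share some notation. Let $g=\lfloor1/\gamma\rfloor\ge2$ and $s=\lfloor1/\psi\rfloor\ge2$, so that $gs\ge1/(4\gamma\psi)$. Write $\X=W\sqcup\{z,z'\}$ and fix distinct $v_0,v_1\in\Y$. For $T\subseteq W$, let $U_T=T\cup\{z\}$, and let $h_T$ equal $v_1$ on $T$ and $v_0$ elsewhere. For $t\ge1$, fix $t$ disjoint two-element subsets of $W$, with union $W_t$. Let $\T_t$ consist of the $2^t$ sets formed by choosing one point from each.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The upper bound follows from Theorem~\ref{thm:main}, Lemma~\ref{lem:finite} and $p\ge\gamma\psi$. For the lower bound it suffices to obtain each term separately. The choice $\HH=\{h_W\}$, $\Gamma=\{U_W\}$ has $p=\gamma\psi$, which gives the term $\log(1/\delta)$. Each of the following populations has size $gst$.

\emph{Predictors.} If $N_1\ge2$, let $t=\lfloor\log_2N_1\rfloor$, $\HH=\{h_T:T\in\T_t\}$ and $\Gamma=\{U_W\}$. Put one person at each point of $W_t$, $(s-2)t$ people at $z$ and $(g-1)st$ at $z'$. Then $R(U_W)=st$, and the $2^t$ cells $T$ are interesting, with $t$ people each.

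\emph{Subpopulations.} If $N_2\ge2$, let $t=\lfloor\log_2N_2\rfloor$, $\HH=\{h_W\}$ and $\Gamma=\{U_T:T\in\T_t\}$. Put one person at each point of $W_t$, $(s-1)t$ people at $z$ and $(gs-s-1)t$ at $z'$. Then $R(U_T)=st$, and again the $2^t$ cells $T$ are interesting.

\emph{Values.} Let $t=\lfloor\log_2\ell\rfloor$ and $\Gamma=\{U_W\}$. Let a single predictor take distinct values on $\ell$ points of $W$. Put $t$ people at each of the first $\ell-1$ points, $(s-\ell+1)t$ at the last, and $(g-1)st$ at $z'$. Then $\Sigma(R)\ge(\ell-1)2^{-t}\ge1/2$.

All three populations are critical, so $K\ge t/(4\gamma\psi)$ in each case. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for Section \ref{sec:graph}}\label{app:graph}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let $R$ be critical, of size $n$. Fix a value $v$ and the trace of a subpopulation, containing $u\ge\gamma n$ people. By Lemma~\ref{lem:sauer} with $\theta=\psi/4$, the sets $h^{-1}(v)$ have at most $(4/\psi)^de^{\psi u/4}$ traces on it. The interesting ones contribute to $\Sigma(R)$ at most
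\[
(4/\psi)^de^{\psi u/4}2^{-\psi u}\le(4/\psi)^de^{-(\log2-1/4)\gamma\psi n}.
\]
The collection $\Gamma$ has at most $\exp(e_\Gamma+\gamma\psi n/4)$ traces, by its cardinality or by Lemma~\ref{lem:sauer} with $\theta=\gamma\psi/4$. Since $\log2-1/2>1/6$,
\[
1/2\le\Sigma(R)\le|\Y|\,(4/\psi)^d\exp(e_\Gamma-\gamma\psi n/6).
\]
Rearranging proves the first claim. For the second, count all level sets at once and do not sum over $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The upper bounds follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:graph}. For the lower bounds, the terms $\log(1/\delta)$ and $\log N$ were obtained in Appendix~\ref{app:finite} with a single predictor. Three terms remain.

\emph{The term $d\log(1/\psi)$.} Let $\HH=\{h_T:|T|=d\}$ and $\Gamma=\{U_W\}$. For a two-valued class the graph dimension equals the VC dimension, which here is $d$. Let $t=\lfloor\log_2s\rfloor$. Put $t$ people at each of $ds$ points of $W$, and $(g-1)dst$ at $z'$. There are $\binom{ds}{d}\ge s^d\ge2^{dt}$ interesting cells with distinct traces of $dt$ people each. So $K\ge gsdt\ge c\,d\log(1/\psi)/(\gamma\psi)$.

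\emph{The term $k\log(1/(\gamma\psi))$.} Let $\HH=\{h_W\}$ and $\Gamma=\{U_T:|T|=k\}$, which has VC dimension $k$. Let $b=(g-1)s+1\ge\max\{3,gs/2\}$ and $t=\lfloor\log_2b\rfloor$. Put $t$ people at each of $kb$ points of $W$, and $(s-1)kt$ at $z$. The size is $gskt$. For each set $T$ of $k$ occupied points of $W$, we have $R(T)=kt$ and $R(U_T)=skt$, so $(T,U_T)$ is interesting. There are $\binom{kb}{k}\ge2^{kt}$ such sets. So $K\ge gskt\ge c\,k\log(1/(\gamma\psi))/(\gamma\psi)$.

\emph{The term $\log|\Y|$.} We may assume $|\Y|\ge4$. Let $t=\lfloor\log_2|\Y|\rfloor-1$. Use the construction ``Predictors'' of Appendix~\ref{app:finite}, but give each of the $2^t$ predictors its own two values. The cells are unchanged, so $K\ge gst$. Distinct predictors now disagree everywhere. If one of them agrees with $f$ throughout a set, then all others disagree with $f$ throughout it. Hence $d_G(\HH)\le1$.
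\end{proof}

\section{Proofs for Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
We construct a random $Q\ge P/8$ such that each fixed pair of $\F$ satisfies \eqref{eq:slack} with probability at least $1/L$. The lemma then follows by averaging. The bound $Q(A)\ge a/8$ is automatic. Let $a_0=1/2000$.

If $a\ge a_0$, draw $x\sim P$ and let $Q=\frac78\mathbf 1_{\{x\}}+\frac18P$. With probability at least $a_0$ we have $x\in A$. Then $Q(U)\ge Q(A)\ge7/8$ and $Q(A)\le1\le La$, so \eqref{eq:slack} holds.

Suppose $a<a_0$. Let $\pi_1$ and $\pi_2$ be the empirical distributions of independent samples from $P$, of sizes $k_1=\lfloor1/(2\gamma)\rfloor$ and $k_2=\lfloor a_0/a\rfloor$. Put
\[
Q=\tfrac34\pi_1+\tfrac18\pi_2+\tfrac18P.
\]
Let $E_1$ be the event that $0<\pi_1(U)\le20P(U)$ and $\pi_1(A)\le20P(A)$. Since $k_1\gamma\ge1/4$, Markov's inequality gives $\Pr[E_1]\ge1-e^{-1/4}-2/20\ge1/10$.

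Let $E_2$ be the event that exactly one point of the second sample lies in $A$, and that $\pi_2(U\setminus A)\le2P(U)$. Since $a_0/2\le k_2P(A)\le2a_0$, the first requirement has probability at least $(a_0/2)(1-2a_0)\ge a_0/4$. Conditionally on it, each other point lies in $U\setminus A$ with probability $(P(U)-P(A))/(1-P(A))\le P(U)$. Markov's inequality gives $\Pr[E_2]\ge a_0/8$. By independence, $\Pr[E_1\cap E_2]\ge a_0/80=1/L$.

On $E_1\cap E_2$ we have $Q(U)\ge3/(4k_1)\ge\frac32\gamma$, and
\[
250a\le\frac1{8k_2}\le Q(A)\le30a+500a+\frac a4\le La,\qquad Q(U\setminus A)\le16P(U)\le\frac{32a}{\psi}.
\]
As $\psi\le1/2$, it follows that $\frac32\psi Q(U)\le\frac34Q(A)+48a\le Q(A)$.
\end{proof}

We will use the fact that $\Pr_\mu[E]\le\Pr_{\mu'}[E]$ when $E$ is increasing and $\mu\le\mu'$. Indeed, $\Poi(\mu')$ is obtained from $\Poi(\mu)$ by adding an independent copy of $\Poi(\mu'-\mu)$.

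\begin{proof}[Proof of Lemma~\ref{lem:typical}]
(a) For a typical pair, each of the ratios $R(U)/R(\X)$ and $R(A)/R(U)$ is at least $(4/5)/(6/5)=2/3$ times its value under $Q$. The bounds on $R(A)$ and $R(\X)$ are immediate.

(b) Let $\mu=\tau Q$, $B\in\{A,U,\X\}$ and $\theta\in\{4/5,6/5\}$. Let $\mu_\theta$ equal $\theta\mu$ on $B$ and $\mu$ elsewhere, so that $\mu_\theta\le2\mu$. A population $R$ has probability $e^{-\mu(\X)}\prod_x\mu(x)^{R(x)}/R(x)!$ under $\Pr_\mu$. Therefore
\[
\E_\mu\bigl[\mathbf 1_E\,\theta^{R(B)}\bigr]=e^{(\theta-1)\mu(B)}\Pr\nolimits_{\mu_\theta}[E]\le e^{(\theta-1)\mu(B)}\Pr\nolimits_{2\mu}[E].
\]
Consider the tail $R(B)>\frac65\mu(B)$ when $\theta=6/5$, and the tail $R(B)<\frac45\mu(B)$ when $\theta=4/5$. In both cases $\theta^{R(B)}\ge\theta^{\theta\mu(B)}$ on the tail. So $E$ and the tail occur together with probability at most
\[
e^{-(\theta\log\theta-\theta+1)\mu(B)}\Pr\nolimits_{2\mu}[E]\le e^{-\mu(B)/60}\Pr\nolimits_{2\mu}[E].
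\]
Now use $\mu(B)\ge\tau a/8$ and sum over the six choices of $B$ and $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
(a) We use the induction behind Sauer's lemma; a related random restriction lemma appears in \cite{Wu}. Let $\T$ be a family of subsets of a finite set $S$, of VC dimension at most $d$. Keep each point of $S$ independently, with probability at least $q\in(0,1]$. We claim that the expected number of traces on the kept set $S'$ is at least $q^d|\T|$.

This is clear if $S=\emptyset$. Otherwise fix $x\in S$. Let $\T_1$ be the family of traces on $S\setminus\{x\}$, and let $\T_2\subseteq\T_1$ consist of those that arise from two members of $\T$. Then $|\T|=|\T_1|+|\T_2|$. The family $\T_2$ has VC dimension at most $d-1$, and is empty if $d=0$. The number of traces of $\T$ on $S'$ is at least that of $\T_1$ on $S'\setminus\{x\}$, plus, when $x\in S'$, that of $\T_2$ on $S'\setminus\{x\}$. By induction its expectation is at least $q^d|\T_1|+q\cdot q^{d-1}|\T_2|$, which proves the claim.

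Keeping each person of $R\sim\Poi(t\mu)$ independently with probability $1/t$ produces $\Poi(\mu)$. Each point of $\supp R$ survives independently with probability at least $1/t$. Apply the claim conditionally on $R$ and take expectations.

(b) Since $Ka\ge1/8$, we may assume that $d$ exceeds a large universal constant. Let $S$ be a shattered set of size $d$. For each subset of $S$ of size $\lceil d/2\rceil$, choose a pair whose cell cuts out that subset. This gives at least $2^d/(d+1)$ pairs. As $\gamma,\psi\le1/2$, all of them are interesting for the population $\mathbf 1_S$ with one person at each point of $S$.

Apply Lemma~\ref{lem:slack} to these pairs with unit weights. Let $R\sim\Poi(\tau Q)$ with $\tau=d/(6La)$. By Lemma~\ref{lem:typical}(b) for the sure event, each retained pair is typical with probability at least $1-6e^{-d/(2880L)}\ge1/2$. Fix an $R$ with at least $2^d/(2L(d+1))$ typical pairs.

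These pairs are interesting for both $R$ and $\mathbf 1_S$, hence for $R'=R+\mathbf 1_S$. Their cells have distinct traces on $R'$, each with at most $d/5+\lceil d/2\rceil\le0.7d+1$ people. For large $d$,
\[
\Sigma(R')\ge\frac{2^{0.3d-1}}{2L(d+1)}\ge\frac12.
\]
Thus $K\ge R'(\X)\ge\frac45\tau$, which gives $d\le8LKa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
(a) Let $d$ be the VC dimension of $\F$. By Lemma~\ref{lem:vc}, it suffices to treat $t=1$. Order the pairs of $\F$. Let $E_i$ be the event that the trace of the $i$th cell differs from the traces of all earlier cells. This event is increasing, and $\Phi_\F(\mu)=\sum_i\Pr_\mu[E_i]$.

Apply Lemma~\ref{lem:slack} with the weights $\Pr_{KP}[E_i]$, obtaining $Q$ and $\F'$. For $i\in\F'$, let $E_i'\supseteq E_i$ be the same event with only the earlier members of $\F'$ taken into account. By Lemma~\ref{lem:vc}(b), there is a universal $C_1\ge8$ such that $\tau=C_1K$ satisfies $6\cdot2^de^{-\tau a/480}\le1/2$. Since $\tau Q\ge KP$,
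\begin{equation}\label{eq:compare}
\Phi_\F(KP)\le L\sum_{i\in\F'}\Pr\nolimits_{KP}[E_i]\le L\sum_{i\in\F'}\Pr\nolimits_{\tau Q}[E_i']=L\,\Phi_{\F'}(\tau Q).
\end{equation}

Let $R\sim\Poi(\tau Q)$, and let $N$ count the $i\in\F'$ for which $E_i'$ holds and the $i$th pair is typical. By Lemmas~\ref{lem:typical}(b) and~\ref{lem:vc}(a),
\[
\Phi_{\F'}(\tau Q)-\E N\le6e^{-\tau a/480}\,\Phi_{\F'}(2\tau Q)\le\tfrac12\Phi_{\F'}(\tau Q).
\]
So $\Phi_{\F'}(\tau Q)\le2\,\E N$.

If $N\ge1$, then $R(\X)\ge\frac45\tau>K$, so $R$ is not critical. The pairs counted by $N$ are interesting for $R$. Their cells have distinct traces, with at most $\frac65L\tau a$ people each. Hence $N2^{-6L\tau a/5}\le\Sigma(R)<1/2$. Together with \eqref{eq:compare}, this yields $\Phi_\F(KP)\le L\,2^{6LC_1Ka/5}\le e^{CKa}$, where we used $Ka\ge1/8$.

(b) This is Dudley's sampling argument \cite{Dud}. Write $\log M=uKa$ and assume $u\ge1$. Under $\Poi(2^{j+1}uKP)$, two given cells among the $M$ have the same trace with probability at most $e^{-2uKa}=M^{-2}$. So all $M$ traces are distinct with probability at least $1/2$, and $M\le2\Phi_\F(2^{j+1}uKP)$. Part (a) gives $u\le C(j+1+\log u)$, which implies $u\le C(j+1)$ with a larger constant.
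\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $J=\lceil\log_2(m/K)\rceil$. For $0\le j\le J$, let $\NN_j$ be a maximal set of cells of $\F$ that pairwise satisfy $P(A\triangle A')>2^{-j}a$. Let $\NN_{J+1}$ contain all cells of $\F$. For each $A\in\NN_{j+1}$, fix a parent $A'\in\NN_j$ with $P(A\triangle A')\le2^{-j}a$. Let $\B_j$ consist of the resulting sets $A\setminus A'$ and $A'\setminus A$. Since $\Delta_O$ is additive,
\[
\max_{(A,U)\in\F}|\Delta_O(A)|\le\max_{A\in\NN_0}|\Delta_O(A)|+2\sum_{j=0}^J\max_{B\in\B_j}|\Delta_O(B)|.
\]
We apply Lemma~\ref{lem:max}(a) to each maximum, bounding $H$ by Lemma~\ref{lem:entropy}. For $\NN_0$ we have $\rho=2a$ and $H\le CKa$. For $\B_j$ we have $\rho=2^{-j}a$. When $j<J$, we have $|\B_j|\le2|\NN_{j+1}|$, so $H\le CKa(j+1)$.

The family $\B_J$ has at most $2|\NN_J|$ times as many traces as the cells of $\F$. By Chebyshev's inequality, a Poisson variable of mean $2m$ is at least $m$ with probability at least $1/2$. So the expected number of traces of the cells on $m$ i.i.d.\ points is at most $2\Phi_\F(2mP)$. Hence $H\le CKa(J+1)$ for $\B_J$ as well.

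Altogether, the expectation is at most
\[
Ca\sum_{j=0}^J\left(\sqrt{\frac{2^{-j}(j+1)K}{m}}+\frac{(j+1)K}{m}\right)\le Ca\left(\sqrt{\frac Km}+\frac{(J+1)^2K}{m}\right).
\]
The lemma follows because $(J+1)^2\le C\sqrt{m/K}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $D$, and let $m\ge C_2(K+\log(1/\delta)/p)/\epsilon^2$ for a large universal $C_2$. For $i\ge0$, put $a_i=2^ip$ and $t_i=\log(2^{i+2}/\delta)$. Note that $t_i/a_i\le C\log(1/\delta)/p$. Let $O$ be $\{1\}$ or $\{0,1\}$. For any $a_i$-layer, Lemmas~\ref{lem:chain} and~\ref{lem:max}(b) show that, with probability at least $1-e^{-t_i}$, all its cells satisfy
\begin{equation}\label{eq:rel}
|\Delta_O(A)|\le Ca_i\sqrt{\frac Km}+2\sqrt{\frac{a_it_i}{m}}+\frac{4t_i}{3m}\le\frac{\epsilon a_i}{4}.
\end{equation}
The same holds for the possibly infinite family of all interesting cells with $a_i\le P(A)\le2a_i$. Indeed, as $\X$ is countable, this family has a countable subfamily that is dense for pointwise convergence of indicators, and $\Delta_O$ is continuous under such convergence. It remains to exhaust that subfamily by an increasing sequence of finite layers.

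By Lemma~\ref{lem:p}, these families cover all interesting cells. Since $2\sum_ie^{-t_i}=\delta$, with probability at least $1-\delta$ the bound \eqref{eq:rel} holds for all $i$ and both choices of $O$. On this event, every interesting cell has $\hat D(A\times\{0,1\})\ge\frac34P(A)>0$, and
\[
|\hat c-c|=\frac{\bigl|\Delta_{\{1\}}(A)-\E_D[y\mid x\in A]\,\Delta_{\{0,1\}}(A)\bigr|}{\hat D(A\times\{0,1\})}\le\frac{\epsilon P(A)/2}{3P(A)/4}\le\epsilon.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:lower}}

We write $\xi(T)=\sum_{x\in T}\xi_x$.

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
We use induction on $|\T|$. For one set, both sides are zero. Otherwise choose a point $x$ that lies in some but not all members. Let $\T_0$ consist of the members without $x$, and $\T_1$ of the other members with $x$ deleted. Put $u_i=\frac12\log|\T_i|$. Jensen's inequality conditionally on $\xi_x$, followed by the induction hypothesis, gives
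\[
\E\max_{T\in\T}\xi(T)\ge\E\max\{u_0,u_1+\xi_x\}=\max\{u_0,u_1\}+\tfrac12e^{-|u_0-u_1|}.
\]
This is at least $\max\{u_0,u_1\}+\frac12\log(1+e^{-2|u_0-u_1|})=\frac12\log|\T|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $R$ be the critical population and let $P=R/n$.

\emph{Choosing a size.} Since $\sum_{r\ge1}1/(2r(r+1))=1/2$, for some $r$ there are at least $2^r/(2r(r+1))$ traces in $\T(R)$ with exactly $r$ people. By Lemma~\ref{lem:p}, $r\ge pn>r_0$. If $r_0$ is large, we can choose $N=\lceil e^{r/2}\rceil$ of these traces, and $\log(2N+2)\le r$. Call them $T_1,\dots,T_N$, and fix interesting pairs $(A_i,U_i)$ that produce them. Let $\B$ consist of $\X$ and all the $A_i$ and $U_i$. Every $B\in\B$ has $R(B)\ge r$.

\emph{Choosing weights.} For $x\in\supp R$, take independent exponential variables $\omega_x$ of mean one and independent standard Gaussians $\zeta_x$. View $\omega$ as a measure on $\X$. The variable $\xi_x=\sqrt{2\omega_x}\,\zeta_x$ has characteristic function $1/(1+t^2)$, so its density is $e^{-|u|}/2$. Define
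\[
G=\E\Bigl[\max_i\xi(T_i)\Bigm|\omega\Bigr],\qquad V=\max\Bigl\{0,\ \max_{B\in\B}\bigl(\omega(B)-2R(B)\bigr)\Bigr\}.
\]
Lemma~\ref{lem:laplace} gives $\E G\ge r/4$. For each $B$,
\[
\E e^{(\omega(B)-2R(B))/2}=2^{|B\cap\supp R|}e^{-R(B)}\le1.
\]
Hence $\E e^{V/2}\le2N+2$, and $\E V\le2r$ by Jensen's inequality. So $\E[G-V/16]\ge r/8$, and we may fix $\omega$ with
\[
G\ge(2r+V)/16\ge r/8.
\]
Given $\omega$, each $\xi(T_i)$ is a centered Gaussian of variance $2\omega(A_i)\le2(2r+V)$. Lemma~\ref{lem:subg} gives $G\le2\sqrt{r(2r+V)}$. Comparing the two bounds on $G$ yields $2r+V\le1024r$. Therefore
\begin{equation}\label{eq:weights}
\omega(B)\le2R(B)+V\le1024\,R(B)\qquad\text{for all }B\in\B.
\end{equation}

\emph{Finding separated cells.} Take a maximal set of indices that pairwise satisfy $\omega(T_i\triangle T_j)>r/1024$, and let $M_0$ be its size. Every $\xi(T_i)$ is the sum of a selected $\xi(T_j)$, of variance at most $2048r$, and a centered Gaussian remainder of variance at most $r/512$. Two applications of Lemma~\ref{lem:subg} give
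\[
r/8\le G\le64\sqrt{r\log M_0}+r/16.
\]
Thus $\log M_0\ge2^{-20}r$.

\emph{Keeping the pairs interesting.} The $M_0$ selected pairs form an $a$-layer of $P$ with $a=r/n$. Lemma~\ref{lem:slack} with unit weights gives $Q\ge P/8$ and $M\ge M_0/L$ pairs that satisfy \eqref{eq:slack}. If $r_0$ is large, then $M\ge16$ and $\log M\ge2^{-21}r$. Put
\[
\mu=Q+2^{-14}\omega/n,\qquad P^*=\mu/\mu(\X).
\]
For $B\in\B$, \eqref{eq:weights} gives $2^{-14}\omega(B)/n\le P(B)/16\le Q(B)/2$, so $Q(B)\le\mu(B)\le\frac32Q(B)$. Each retained pair therefore has
\[
\mu(U_i)\ge\tfrac32\gamma\ge\gamma\mu(\X),\qquad\mu(A_i)\ge\tfrac32\psi Q(U_i)\ge\psi\mu(U_i),
\]
and is interesting for $P^*$. Finally, $P^*(A_i)\le\frac32La$, and for distinct retained indices,
\[
P^*(A_i\triangle A_j)\ge\tfrac23\cdot2^{-14}\cdot2^{-10}a\ge2^{-25}a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
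Let $\epsilon_0=2^{-31}/L$, and suppose that an estimator succeeds with $m$ examples. For a marginal $P$, a set $A$ and $\beta\in[0,1/4]$, let $D_{P,A,\beta}$ have marginal $P$ and $\E[y\mid x]=\frac12+\beta\mathbf 1_A(x)$. Bounding the KL divergence by the $\chi^2$ divergence gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(D_{P,A,\beta}\,\|\,D_{P,\emptyset,0})\le4\beta^2P(A).
\end{equation}

First take $P$ and an interesting pair with $P(A)=p$, as in Lemma~\ref{lem:p}. Its calibration errors under $D_{P,A,3\epsilon}$ and $D_{P,\emptyset,0}$ differ by $3\epsilon$, so the estimator tells these distributions apart. By Lemma~\ref{lem:fano}, \eqref{eq:kl} and $\delta\le1/8$,
\begin{equation}\label{eq:conf}
m\ge\frac{\log(1/(4\delta))}{36p\epsilon^2}\ge\frac{\log(1/\delta)}{108p\epsilon^2}.
\end{equation}

Next let $n$ be the size of any critical population. We show that $m\ge cn/\epsilon^2$. If $n\le r_0/p$, this follows from \eqref{eq:conf}. Otherwise apply Lemma~\ref{lem:sep}, and put $D_i=D_{P^*,A_i,\beta}$ with $\beta=2^{29}L\epsilon\le1/4$. For $i\ne j$, after exchanging the indices if necessary, $P^*(A_i\setminus A_j)\ge2^{-26}a$. Then
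\[
\E_{D_i}[y\mid x\in A_i]-\E_{D_j}[y\mid x\in A_i]=\beta\,\frac{P^*(A_i\setminus A_j)}{P^*(A_i)}\ge4\epsilon.
\]
All the $D_i$ have the same marginal, and all $M$ pairs are interesting for it. So estimates that are accurate to within $\epsilon$ on these pairs determine $i$. Since $M\ge16$ and $\delta\le1/8$, Lemma~\ref{lem:fano} and \eqref{eq:kl} give
\[
2^{-22}na\le\tfrac12\log M\le(1-\delta)\log M-\log2\le8L\beta^2am.
\]
Hence $m\ge cn/\epsilon^2$. Taking the supremum over critical populations gives $m\ge cK/\epsilon^2$, and averaging this with \eqref{eq:conf} completes the proof.
\end{proof}

\end{document}
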